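# A short proof of the girth bounds on the size of elementary trapping sets of variable-regular LDPC codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $(a,b)$ elementary trapping set with $b<a$ in a variable-regular LDPC code of column weight $\gamma\ge3$. Amirzade and Sadeghi showed that, for $k\ge1$, girth $2(2k+1)$ forces $a\ge(\gamma-2)^k+1$ and girth $2(2k+2)$ forces $a\ge2(\gamma-2)^k+1$. Their proof rests on the Moore bound for irregular graphs. We give a self-contained proof consisting of one double count and one telescoping sum. It uses no random walks, entropy, Jensen's inequality or eigenvalues. Under the same assumptions, direct counts give $a\ge2\gamma-1$ for girth 8 and $a\ge(\gamma-1)^2+3$ for girth 10. The last inequality contains both their general bound for girth 10 and their separate bounds 7 and 12 for $\gamma=3,4$.

**Index Terms.** LDPC codes, Tanner graph, girth, elementary trapping set, Moore bound.

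## I. Introduction

The error floor of a low-density parity-check (LDPC) code is governed largely by small subgraphs of its Tanner graph, called trapping sets. Particularly harmful are the elementary trapping sets (ETSs) whose number $b$ of unsatisfied check nodes is smaller than their number $a$ of variable nodes. A lower bound on $a$ tells a search algorithm which sizes it may skip.

Throughout, $\gamma$ is the column weight and $g$ is the girth of the Tanner graph. Karimi and Banihashemi [2] and Hashemi and Banihashemi [3] characterized ETSs and developed searches for them. Chilappagari et al. [4] applied the Moore bound to expansion and trapping sets. Bounds for codes that avoid further subgraphs appear in [5], [6]. In [1], Amirzade and Sadeghi proved the following for variable-regular codes, where $b<a$, $\gamma\ge2$ and $k\ge1$.

| Girth | Bound in [1] | Proved here in |
|---|---|---|
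| $8$ | $a\ge2\gamma-1$ | Theorem 1 |
| $10$ | $a\ge(\gamma-1)^2+1$; also $a\ge7$ for $\gamma=3$ and $a\ge12$ for $\gamma=4$ | Theorem 2 |
| $2(2k+1)$ | $a\ge(\gamma-2)^k+1$ | Theorem 3 |
| $2(2k+2)$ | $a\ge2(\gamma-2)^k+1$ | Theorem 4 |

The case $\gamma=2$ is immediate and is settled in Section II.

Each row is obtained in [1] by quoting an upper bound on the number of edges of a graph [7]–[9]. The difficulty lies in the last two rows, where the quoted bounds are forms of the Moore bound for irregular graphs, due to Alon, Hoory and Linial [10]. Its proof has four steps: remove the vertices of degree less than two, set up a stationary non-backtracking random walk, apply the weighted arithmetic–geometric mean inequality to the walks, and use the convexity of $x\log(x-1)$. Babu and Radhakrishnan [11] recast this argument in terms of entropy. Hsieh, Kothari and Mohanty [12, Appendix A] gave a spectral approach through the Ihara–Bass formula.

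In this paper we prove all four rows without quoting any extremal result. The last two rows come from one observation, Lemma 1, in which every vertex divides one unit among its edges. The only inequality it needs is $(y-z)^2\ge0$, and none of the four steps above is required. We do not recover all the lower-order terms of [10], which the bounds of [1] do not need.

Several ingredients are known. By the Collatz–Wielandt formula, the statement of Lemma 1 is equivalent to the known fact that the spectral radius of the non-backtracking matrix is at least the average degree minus one. See [13] for the entropy route to this fact and [14, Proposition 3.1] for the determinant route. Lemma 2 is a weaker form of the walk count in [10], and its weights are a standard kind of test vector for a matrix power. Dividing one unit equally at each vertex gives a folklore proof of Mantel's theorem, and distance-dependent divisions are used to count edges in [15, Section 22]. What we believe to be new is the proof of Lemma 1, the resulting derivation of Theorems 3 and 4, and the count in Theorem 2.

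Section II fixes notation. Section III proves two lemmas that do not involve the girth. Sections IV and V treat girths 8 and 10, and Section VI, which is independent of those two, treats arbitrary girth. Section VII concludes.

## II. Preliminaries

A code is *variable-regular* if every variable node of its Tanner graph has the same degree $\gamma$. We always assume $g\ge6$.

**Definition 1.** A set of $a\ge1$ variable nodes is an $(a,b)$ *ETS* if every check node adjacent to the set has one or two neighbours in it, and exactly $b$ check nodes have one. Its *normal graph* $G$ has these $a$ variable nodes as vertices. Each check node with two neighbours in the set gives an edge joining them.

Let $m$ be the number of edges of $G$. Write $N(v)$ for the set of neighbours of $v$ in $G$, and $d(v)=|N(v)|$. The graph $G$ is simple, and a cycle of length $\ell$ in $G$ gives a cycle of length $2\ell$ in the Tanner graph. Moreover,

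$$d(v)\le\gamma,\qquad 2m=a\gamma-b. \tag{1}$$

If $b<a$, the average degree exceeds $\gamma-1$, so some vertex has degree $\gamma$. For $\gamma=2$ this gives $a\ge3$, which implies every bound in the table.

**Definition 2.** Each edge $\{u,v\}$ gives two *arcs*, $uv$ and $vu$. A walk $v_0v_1\cdots v_j$ is *non-backtracking* if $v_{i+1}\ne v_{i-1}$ for $0<i<j$. For an arc $uv$, let $t_j(uv)$ be the number of non-backtracking walks of length at most $j$ that start at $v$ and whose first step, if any, does not go to $u$.

Sorting these walks by their first step gives

$$t_0(uv)=1,\qquad t_{j+1}(uv)=1+\sum_{w\in N(v)\setminus\{u\}}t_j(vw). \tag{2}$$

## III. Lower bounds that do not depend on the girth

In this section $G$ is any simple graph with $a$ vertices and $m$ edges whose average degree is at least 2. We write this average degree as $2m/a=q+1$, so that $q\ge1$.

**Lemma 1.** *For any positive weights $x$ on the arcs of $G$, some arc $uv$ satisfies*

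$$\sum_{w\in N(v)\setminus\{u\}}x(vw)\ \ge\ q\,x(uv).$$

*Proof.* Suppose that no arc does. Put $S(v)=\sum_{w\in N(v)}x(vw)$. Let each non-isolated vertex $v$ divide one unit among its edges, giving $x(vw)/S(v)$ to the edge $\{v,w\}$.

Fix an edge $\{u,v\}$, and write $y=x(uv)$ and $z=x(vu)$. Our supposition, applied to its two arcs, says that $S(u)<y+qz$ and $S(v)<z+qy$. The edge therefore receives more than

$$\frac{y}{y+qz}+\frac{z}{z+qy}=\frac{2}{q+1}+\frac{q(q-1)(y-z)^2}{(q+1)(y+qz)(z+qy)}\ \ge\ \frac{2}{q+1}.$$

So the edges together receive more than $2m/(q+1)=a$ units. But at most $a$ units were handed out. $\square$

**Lemma 2.** *For every $k\ge1$, some arc $uv$ of $G$ satisfies $t_k(uv)\ge1+q+\cdots+q^k$.*

*Proof.* Take the positive weights $x=\sum_{j=0}^{k-1}q^{k-1-j}\,t_j$. By (2), every arc $uv$ satisfies

$$\begin{aligned}
\sum_{w\in N(v)\setminus\{u\}}x(vw)-q\,x(uv)
&=\sum_{j=0}^{k-1}q^{k-1-j}\bigl(t_{j+1}(uv)-q\,t_j(uv)-1\bigr)\\
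&=t_k(uv)-(1+q+\cdots+q^k).
\end{aligned}$$

By Lemma 1, the left side is nonnegative for some arc. $\square$

## IV. Lower bounds for variable-regular LDPC codes with girth 8

For this girth the textbook maximum-degree proof of Mantel's theorem (see [7]) is enough, and we include it for completeness.

**Theorem 1.** *In a variable-regular code with $\gamma\ge2$ and $g\ge8$, every $(a,b)$ ETS has $b\ge a\gamma-a^2/2$. If $b<a$, then $a\ge2\gamma-1$ and $b\ge\gamma(2\gamma-a)$.*

*Proof.* Let $v$ be a vertex of maximum degree $\Delta$ in $G$. There are no triangles, so every edge has an end among the $a-\Delta$ vertices outside $N(v)$. Hence $m\le\Delta(a-\Delta)$, and (1) gives

$$b\ \ge\ a\gamma-2\Delta(a-\Delta)\ \ge\ a\gamma-\frac{a^2}{2}.$$

If $b<a$, then $\gamma-a/2<1$, so $a\ge2\gamma-1$. In this case $\Delta=\gamma$, and the first inequality reads $b\ge\gamma(2\gamma-a)$. $\square$

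In particular, $b\ge\gamma$ when $a=2\gamma-1$. As observed in [1], the normal graph $K_{\gamma-1,\gamma}$ attains both values. The inequality $b\ge\gamma$, stated without qualification in the abstract of [1], does not extend to larger $a$, since $K_{\gamma,\gamma}$ is the normal graph of a $(2\gamma,0)$ ETS.

## V. Lower bounds for variable-regular LDPC codes with girth 10

One count replaces both the general estimate and the two special cases of [1].

**Theorem 2.** *In a variable-regular code with $\gamma\ge3$ and $g\ge10$, every $(a,b)$ ETS with $b<a$ has $a\ge(\gamma-1)^2+3$. In particular, $a\ge7$ for $\gamma=3$ and $a\ge12$ for $\gamma=4$.*

*Proof.* Let $F$ be the set of vertices of degree $\gamma$, and put $c(u)=\max\{0,\gamma-1-d(u)\}$. By (1),

$$\sum_u c(u)=b-(a-|F|)<|F|.$$

A vertex with $c(u)>0$ has at most $\gamma-2$ neighbours, so

$$\sum_{v\in F}\ \sum_{u\in N(v)}c(u)\le(\gamma-2)\sum_u c(u)<(\gamma-2)|F|.$$

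Hence some $v\in F$ has $\sum_{u\in N(v)}c(u)\le\gamma-3$. Since $G$ has no cycle of length 3 or 4, the non-backtracking walks of length at most two from $v$ end at distinct vertices. Using $d(u)\ge\gamma-1-c(u)$, we obtain

$$a\ \ge\ 1+\sum_{u\in N(v)}d(u)\ \ge\ 1+\gamma(\gamma-1)-(\gamma-3)=(\gamma-1)^2+3.\qquad\square$$

*Remark.* A $(12,10)$ ETS with $\gamma=4$ and $g=10$ is reported in [1], but in fact $a\ge13$ for these parameters whenever $b<a$. Suppose $a=12$ and $b<12$, so that $m\ge19$. If all degrees were at least 3, counting from a vertex of degree 4 would give $a\ge13$. So some vertex has degree at most 2. Deleting it leaves an ETS with 11 variable nodes and at least 17 edges, hence with at most 10 unsatisfied check nodes. This contradicts Theorem 2.

## VI. Lower bounds for variable-regular LDPC codes with any girth

Let $\gamma\ge3$ and $b<a$. By (1), the normal graph has average degree $q+1$, where

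$$q=\gamma-1-\frac ba\ >\ \gamma-2\ \ge\ 1,$$

so Lemma 2 applies. We also use a basic property of trees: a non-backtracking walk from a vertex $v$ of a tree moves farther from $v$ at every step. Such a walk is therefore determined by its last vertex. If it has positive length, it is also determined by its last edge.

For the first family of girths we count last vertices.

**Theorem 3.** *Let $k\ge1$. In a variable-regular code with $\gamma\ge3$ and $g\ge2(2k+1)$, every $(a,b)$ ETS with $b<a$ has $a\ge(\gamma-2)^k+1$.*

*Proof.* By Lemma 2, some vertex $v$ starts at least $1+q+\cdots+q^k$ non-backtracking walks of length at most $k$. Any two of them use at most $2k$ edges together. Since $G$ has no cycle of length at most $2k$, their union is a tree. So distinct walks have distinct last vertices, and

$$a\ \ge\ 1+q+\cdots+q^k\ \ge\ 1+(\gamma-2)^k.\qquad\square$$

For the second family we count last edges, which supplies the factor 2.

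**Theorem 4.** *Let $k\ge1$. In a variable-regular code with $\gamma\ge3$ and $g\ge2(2k+2)$, every $(a,b)$ ETS with $b<a$ has $a\ge2(\gamma-2)^k+1$.*

*Proof.* By Lemma 2 with $k+1$ in place of $k$, some vertex $v$ starts at least $q+\cdots+q^{k+1}$ non-backtracking walks of length between 1 and $k+1$. Two such walks with the same undirected last edge use at most $2k+1$ edges together. Since $G$ has no cycle of length at most $2k+1$, their union is a tree, and so they coincide. Therefore

$$\frac{a(q+1)}{2}=m\ \ge\ q+\cdots+q^{k+1}\ \ge\ q^k(q+1).$$

Thus $a\ge2q^k>2(\gamma-2)^k$, and the claim follows because $a$ and $\gamma$ are integers. $\square$

*Remark.* These two proofs use variable-regularity only through the inequality $q>\gamma-2$. They therefore hold unchanged for irregular codes in which every column weight is at least $\gamma\ge3$.

## VII. Conclusion

We have given self-contained proofs of the size bounds of [1] for ETSs with $b<a$ in variable-regular LDPC codes. For arbitrary girth, dividing one unit at each vertex produces a vertex that starts many non-backtracking walks. Counting the last vertices or the last edges of these walks gives the two bounds. For girth 10 and $\gamma\ge3$, a direct count improves $(\gamma-1)^2+1$ to $(\gamma-1)^2+3$ and removes the need for tabulated extremal numbers. The case-by-case table for irregular codes of girth 8 in [1] is a separate matter and has not been considered here.

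## References

[1] F. Amirzade and M.-R. Sadeghi, "Analytical lower bounds for the size of elementary trapping sets of variable-regular LDPC codes with any girth and irregular ones with girth 8," arXiv:1706.01703, 2017.

[2] M. Karimi and A. H. Banihashemi, "On characterization of elementary trapping sets of variable-regular LDPC codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 9, pp. 5188–5203, 2014.

[3] Y. Hashemi and A. H. Banihashemi, "New characterization and efficient exhaustive search algorithm for leafless elementary trapping sets of variable-regular LDPC codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 12, pp. 6713–6736, 2016.

[4] S. K. Chilappagari, D. V. Nguyen, B. Vasic and M. W. Marcellin, "On trapping sets and guaranteed error correction capability of LDPC codes and GLDPC codes," arXiv:0805.2427, 2008.

[5] H. Xiong et al., "Theoretical bounds for the size of elementary trapping sets by graphic methods," arXiv:2307.02737, 2023.

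[6] Z. Zhao, H. Xiong, Z. Ye, L. Li and G. Yan, "Turán-theoretic bounds on several elementary trapping sets in LDPC codes," arXiv:2604.12332, 2026.

[7] M. Aigner and G. M. Ziegler, *Proofs from THE BOOK*, Springer.

[8] D. K. Garnick, Y. H. H. Kwong and F. Lazebnik, "Extremal graphs without three-cycles or four-cycles," *J. Graph Theory*, vol. 17, pp. 633–645, 1993.

[9] Z. Füredi and M. Simonovits, "The history of degenerate (bipartite) extremal graph problems," arXiv:1306.5167, 2013.

[10] N. Alon, S. Hoory and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, pp. 53–57, 2002.

[11] S. A. Babu and J. Radhakrishnan, "An entropy based proof of the Moore bound for irregular graphs," arXiv:1011.1058, 2010.

[12] J.-T. Hsieh, P. K. Kothari and S. Mohanty, "A simple and sharper proof of the hypergraph Moore bound," arXiv:2207.10850, 2022.

[13] I. Eisner and S. Hoory, "Entropy and the growth rate of universal covering trees," arXiv:2410.10337, 2024.

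[14] S. Srimani, J. Verstraete and J. Yang, "Counting Eulerian orientations in regular graphs," arXiv:2611.29726, 2026.

[15] "Forbidden cycle lengths in graphs: Average degree, chromatic number and Turán numbers," arXiv:2612.43706.
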